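# Dual Objective Control of a Flywheel Energy Storage Matrix System by Total Power Feedback, with Unknown Global Parameters and Growing Communication Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns simultaneous power tracking and state-of-energy balancing of heterogeneous flywheels over a directed switching network. The theorem of Liu, Gao, Guo and Cai (2020) needs two parameters of the whole fleet, joint connectivity over intervals of bounded length, and a linear reference model without exponentially growing modes. We relax all three requirements in the same noise-free, unconstrained model. If the command generator measures the total power, no fleet parameter, return link or persistent excitation is needed. Given any bound on the growth of the connectivity intervals, one design achieves any prescribed asymptotic decay of the errors, for every linear reference model of a given order and every initial state. Conversely, without the measurement, prior knowledge of the fleet is unavoidable for a nonvanishing reference if some flywheel cannot reach another. Some restriction on the outages is also unavoidable for finite-dimensional locally Lipschitz flywheel controllers that receive countably many possible message histories per reference.

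## 1. Introduction

A flywheel stores energy in a spinning rotor and can exchange it with the grid within a very short time. Since one rotor has limited capacity, many are operated together as a flywheel energy storage matrix system (FESMS). Such a system has two control objectives. Its total power should follow a reference, and its units should keep the same state-of-energy (SOE), so that none is exhausted before the others.

Several distributed schemes exist for storage systems on fixed networks. Cao et al. (2016) dispatched flywheels by ratio consensus. Cai and Hu (2016) and Cai (2020) drove a command generator by the mismatch in total power. Meng et al. (2021) and Maithripala and Lin (2025) used dynamic average consensus on undirected graphs to meet both objectives for batteries, up to a prescribed tolerance.

The closest work is Liu et al. (2020). It identified a common SOE trajectory on which both objectives hold, and tracked it with a double layer adaptive distributed observer over a jointly connected directed network. Its command generator must be given two coefficients that depend on the inertia, friction and speed limit of every flywheel. The network must be jointly connected over intervals of bounded length, and the reference model must have no exponentially growing mode. The problem was revisited by Liu et al. (2021) and Gao et al. (2022), whose full texts were not available to us for comparison. Proposition 1 below shows, however, that no method based on communication alone can replace the global parameters on all the networks admitted by Liu et al. (2020).

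There has also been progress on distributed observers. Chen et al. (2026) gave an output-based observer for a leader whose instability lies below a network-dependent threshold, with undirected follower links and bounded intervals. Koo et al. (2026) treated unstable systems on uniformly connected directed networks with sufficiently large gains. In discrete time and with a known system matrix, Mitra et al. (2020) used freshness indices to obtain any exponential rate, and even finite-time convergence, for intervals growing at most linearly. In these works the observed system is autonomous. Here the command generator must learn from the flywheels that follow it, so the unknown network lies inside a feedback loop.

The contributions of this paper are the following.

- **Unknown parameters.** With one noise-free measurement, the total power, both objectives are achieved without global parameters, bounds on them, or the number of flywheels. No test signal or excitation condition is used. With a sampled local identifier, the flywheels need not know their own parameters either.
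- **Weaker connectivity, arbitrary linear references and prescribed decay.** The connectivity intervals may grow at any rate for which the command generator has an eventual upper bound. The reference model may be exponentially unstable, and the asymptotic decay of the errors can be assigned. If the global parameters are known, all this holds without the measurement.
- **Two obstructions.** Propositions 1 and 2 show, for the classes of laws stated there, that neither the measurement nor the growth bound can simply be omitted.

The design keeps the common trajectory and the double layer observer of Liu et al. (2020). It borrows total power feedback from Cai and Hu (2016), the rule of listening only to fresher neighbors from Mitra et al. (2020), and fixed-time feedback from Polyakov (2012). Least squares with infrequent updates is a standard adaptive control device. The new steps are a continuous time stamp that bounds the consensus error from any initial state (Lemma 1), and an argument that closes the learning loop without excitation (Lemma 4).

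Section 2 fixes the notation and Section 3 states the problem. Section 4 contains the obstructions, the control law and its analysis. Section 5 gives an example, and Section 6 concludes.

## 2. Notation

We write $\mathrm{col}(\cdot)$ for a stacked vector, $1_N$ for the vector of ones, $\otimes$ for the Kronecker product, and $[z]_+=\max\{z,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|A\|_\infty$ is the largest absolute row sum of $A$. Inequalities between vectors or matrices are entrywise. The $l$-fold iterate of a map $\Gamma$ is $\Gamma^{\circ l}$. At switching instants, derivatives are right derivatives.

The letter $K$ denotes a positive constant that may change from line to line. It may depend on the system, the network, the design and the initial state, but not on time or on the index $k$ used below.

## 3. System modeling and problem formulation

We use the model of Liu et al. (2020). Flywheel $i\in\{1,\dots,N\}$ has inertia $I_i>0$, friction coefficient $B_{vi}>0$, speed $\omega_i$ and speed limit $\omega_{i\max}$. Its SOE $\phi_i=\omega_i^2/\omega_{i\max}^2$ obeys

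$$
c_i\dot\phi_i=-d_i\phi_i-P_{i,out},\qquad c_i=\tfrac12I_i\omega_{i\max}^2,\quad d_i=B_{vi}\omega_{i\max}^2, \tag{1}
$$

where the output power $P_{i,out}$ is the control input. As in that paper, no limits are imposed on $\phi_i$ or $P_{i,out}$. Put

$$
P_{FESMS}=\sum_{i=1}^NP_{i,out},\qquad c=\sum_{i=1}^Nc_i,\qquad d=\sum_{i=1}^Nd_i,\qquad \theta^*=\mathrm{col}(c,d).
$$

The reference $r=P_{REF}$ is produced at the command generator, node $0$, by

$$
\dot\eta_0=S_0\eta_0,\qquad r=C_0\eta_0,\qquad \eta_0\in\mathbb R^q. \tag{2}
$$

The flywheels know $q$, but not $S_0$ or $C_0$. Let $\pi$ be the characteristic polynomial of $S_0$, and let $\nu$ be the maximum of $0$ and the real parts of its roots.

The network is described by piecewise continuous weights $a_{ij}(t)\ge0$, where $1\le i\le N$ and $0\le j\le N$. Node $i$ hears node $j$ when $a_{ij}(t)>0$. Node $0$ receives no messages.

**Assumption 1.** There are $a>0$ and instants $0\le T_0<T_1<\cdots$ with $T_n\to\infty$ such that, for each $n$, every node is reachable from node $0$ along edges $(j,i)$ that satisfy $\int_{T_n}^{T_{n+1}}a_{ij}(t)\,dt\ge a$.

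**Remark 1.** The connectivity assumption of Liu et al. (2020) implies Assumption 1 with $T_{n+1}-T_n$ bounded: take $a$ to be the dwell time multiplied by the smallest positive weight. Here no dwell time is required, and no node knows $a$ or the instants $T_n$.

**Problem 1.** Find a distributed control law under which

$$
\mathcal E(t)=|P_{FESMS}-r|+\max_{i,j}\big(|\phi_i-\phi_j|+|\dot\phi_i-\dot\phi_j|\big)
$$

tends to zero as $t\to\infty$.

## 4. Main results

We first determine what information a solution requires. We then construct the control law and prove its convergence.

### 4.1 Problem solvability

For a candidate common trajectory $\psi_0$, let $x=\mathrm{col}(\dot\psi_0,\psi_0)$. Summing (1) gives

$$
\Delta:=P_{FESMS}+\theta^{*T}x=-\sum_{i=1}^N\big[c_i(\dot\phi_i-\dot\psi_0)+d_i(\phi_i-\psi_0)\big]. \tag{3}
$$

Hence both objectives hold if every $\phi_i$ equals $\psi_0$ and $\theta^{*T}x=-r$. This is Lemma 1 of Liu et al. (2020). The dependence on $\theta^*$ cannot in general be removed by communication.

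**Proposition 1.** *Suppose that $r(t)\not\to0$, and that there are flywheels $i\ne j$ with no path from $j$ to $i$ in the union of all the communication graphs. Suppose that node $0$ measures nothing from the FESMS, each flywheel measures only its own variables, and no node other than $j$ is given information about $d_j$. Then, with all other data and initial states fixed, no law solves Problem 1 for two different values of $d_j$.*

*Proof:* Node $i$ and the nodes that can reach it evolve independently of $d_j$. So $\phi_i$ is the same function in both cases. If $\mathcal E\to0$ in both, then (3) with $\psi_0=\phi_i$ gives $c\dot\phi_i+d\phi_i+r\to0$ for two values of $d$. Thus $\phi_i\to0$ and $c\dot\phi_i+r\to0$, and therefore

$$
\sup_{0\le h\le1}\Big|\int_t^{t+h}r(s)\,ds\Big|\to0.
$$

This supremum is a norm of $r(t+\cdot)$ on the finite-dimensional solution space of $\pi(d/dt)f=0$. Hence $r\to0$, a contradiction. $\square$

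Next we show that Assumption 1 alone is too weak. Take $N=1$, and let $a_{10}\in\{0,1\}$ be constant on each interval $[n,n+1)$. Let $z\in\mathbb R^m$ be the joint state of the flywheel and its controller. Call a law *regular* if it has the following properties.

1. While the link is up, $\dot z=f_1(t,z,\varsigma(t))$, where $\varsigma$ is the message of node $0$. While it is down, $\dot z=f_0(t,z)$ and $P_{1,out}=P(t,z)$.
2. The maps $f_0,f_1,P$ are continuous and independent of the reference. Both $f_0$ and $f_1$ are locally Lipschitz in $z$, and $f_0$ is forward complete.
3. The message is causal and piecewise continuous. For each reference and each $n$, its restriction to $[0,n)$ lies in a countable set that does not depend on $z(0)$.

Property 3 holds for an open-loop command generator, and for one that reacts to measurements through rational numbers chosen at prescribed isolated instants. With the initial state of node $0$ fixed, the law of Liu et al. (2020) and the law of Section 4.2 are both regular.

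**Proposition 2.** *Fix a regular law, which may use $\theta^*$. For all but countably many $\omega>0$, there are an initial state $z(0)$ and a link pattern satisfying Assumption 1 for which the law fails to track $r=\sin\omega t$.*

*Proof:* Let $Z_{\omega,n}$ be the set of states at time $n$ from which the solution of $\dot z=f_0(t,z)$ satisfies $|P(t,z(t))-\sin\omega t|\le1/4$ for all $t\ge n$. It is closed, by continuous dependence on initial data.

For fixed $n$ these sets are pairwise disjoint, since $\sin\omega t-\sin\omega't$ has mean square $1$ when $\omega\ne\omega'$. Only countably many disjoint subsets of $\mathbb R^m$ can have interior points. So, apart from countably many $\omega$, every $Z_{\omega,n}$ is nowhere dense. Fix such an $\omega$.

For given $n$, link pattern on $[0,n)$ and message on $[0,n)$, the map $z(0)\mapsto z(n)$ is a homeomorphism between open sets. The preimage of $Z_{\omega,n}$ is therefore nowhere dense. There are countably many such preimages, and Baire's theorem gives a state $z(0)$ outside all of them. From this state, $z(n)\notin Z_{\omega,n}$ for every pattern and every $n$.

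Now keep the link up for one time unit. Then keep it down until the first integer time after the tracking error has exceeded $1/4$, which must happen. Repeat these two steps. If the solution ceases to exist, the law has already failed and the link may be left up. Otherwise the link is up infinitely often, so Assumption 1 holds, and the error does not tend to zero. $\square$

### 4.2 Control design

**Command generator.** Node $0$ chooses update instants $0=\tau_0<\tau_1<\cdots$ with $\tau_{k+1}-\tau_k\ge2$. It also chooses a continuous nondecreasing time stamp $g_0(t)$ with $g_0(0)=0$. Both are specified in Theorem 1. Define the epochs and data windows

$$
J_k=[\tau_k,\tau_{k+1}),\qquad W_k=[\tau_k-1,\tau_k)\subset J_{k-1}\quad(k\ge1),\qquad W_0=\emptyset.
$$

On $J_k$, node $0$ holds an estimate $\theta_k=\mathrm{col}(\hat c_k,\hat d_k)$ of $\theta^*$ and generates a continuous $\psi_0$ by

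$$
\dot\psi_0=-\alpha_0\psi_0-\beta_0r,\qquad \alpha_0=\hat d_k/\hat c_k,\quad \beta_0=1/\hat c_k. \tag{4}
$$

Equivalently, $\theta_k^Tx=-r$ on $J_k$.

The initial guess $\theta_0$ is any vector with positive entries. For $k\ge1$, let

$$
\Theta_k=[\hat c_0/\tau_k,\ \hat c_0\tau_k]\times[\hat d_0/\tau_k,\ \hat d_0\tau_k],\qquad
V_k(\theta)=\|P_{FESMS}+\theta^Tx\|_{L^2(W_{k-1}\cup W_k)}.
$$

At time $\tau_k$, node $0$ selects any $\theta_k\in\Theta_k$ with rational entries such that

$$
V_k(\theta_k)\le\min_{\theta\in\Theta_k}V_k(\theta)+e^{-g_0(\tau_k)}. \tag{5}
$$

**Flywheels.** Every node $j\ge0$ transmits $(g_j,S_j,C_j,\eta_j,\alpha_j,\beta_j,\psi_j)$. Choose $\mu,\kappa>0$ and put

$$
m_{ij}=\mu a_{ij}(t)[g_j-g_i]_+^2,\qquad D_iz=\sum_{j=0}^Nm_{ij}(z_j-z_i).
$$

With $p_i=-\alpha_i\psi_i-\beta_iC_i\eta_i$ and $\zeta_i=\phi_i-\psi_i$, the law of flywheel $i$ is

$$
\begin{aligned}
&\dot g_i=\sum_{j=0}^Nm_{ij}\big(1-e^{g_i-g_j}\big),\\
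&\dot S_i=D_iS,\qquad \dot C_i=D_iC,\qquad \dot\eta_i=S_i\eta_i+D_i\eta,\\
&\dot\alpha_i=D_i\alpha,\qquad \dot\beta_i=D_i\beta,\qquad \dot\psi_i=p_i+D_i\psi,\\
&v_i=p_i-\kappa\Big(\zeta_i^3+\frac{\zeta_i}{\sqrt{|\zeta_i|+e^{-g_i}}}\Big),\qquad P_{i,out}=-c_iv_i-d_i\phi_i .
\end{aligned} \tag{6}
$$

By (1), this gives $\dot\phi_i=v_i$.

**Remark 2.** The second and third lines of (6) are the two observer layers of Liu et al. (2020), with weights that ignore neighbors whose stamps are older. The law is locally Lipschitz in the state. It needs no synchronized clocks, because the values $g_i(0)$ are arbitrary.

### 4.3 Stability analysis

**Theorem 1.** *Consider (1) and (2), with arbitrary $N$, $c_i,d_i>0$, $S_0$ and $C_0$, under Assumption 1. Apply (4)–(6) with any $\mu,\kappa>0$. From every initial state the solution exists for all $t\ge0$, and the following statements hold.*

*(i) Given $\lambda>0$, take $\tau_k=2^k$ for $k\ge1$, and $g_0(t)=\rho t$ with $\rho>640(\lambda+\nu)$. If $T_{n+1}/T_n\to1$, then $\mathcal E(t)=O(e^{-\lambda t})$.*

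*(ii) Let $\Gamma$ be any nondecreasing function on $[0,\infty)$ with $\Gamma(t)\ge t+1$, and let $\ell:[0,\infty)\to(0,1]$ be any nonincreasing function. Take $\tau_{k+1}=\Gamma^{\circ(k+2)}(\tau_k)$, and let $g_0$ have slope*

$$
\rho_k=\tau_{k+5}^2-4\ln\ell(\tau_{k+5})
$$

*on $J_k$. If $T_{n+1}\le\Gamma(T_n)$ for all large $n$, then $\mathcal E(t)=O(\ell(t))$.*

*If node $0$ knows $\theta^*$, both statements also hold with $\theta_k\equiv\theta^*$ in place of (5), and $P_{FESMS}$ need not be measured.*

Under the hypotheses of Liu et al. (2020) we have $\nu=0$ and $T_{n+1}/T_n\to1$. So any $\mu,\kappa,\rho>0$ give exponential convergence. The tuning in (ii) depends only on $\Gamma$ and $\ell$.

The proof uses four lemmas. Along a solution, let $\Phi(t,s)$ be the transition matrix of $\dot z_i=D_iz$, $1\le i\le N$, with $z_0=0$. For general $z_0$, the vector $z=\mathrm{col}(z_1,\dots,z_N)$ satisfies

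$$
z(t)=\Phi(t,s)z(s)+\int_s^t\Phi(t,s')\,\mathrm{col}\big(m_{10}(s'),\dots,m_{N0}(s')\big)z_0(s')\,ds'. \tag{7}
$$

Since $m_{ij}\ge0$, we have $\Phi\ge0$. Constants are solutions, so each row of (7) is a convex combination. In particular, $\|\Phi(t,s)\|_\infty\le1$.

**Lemma 1.** *The closed-loop solution exists for all $t\ge0$. Under Assumption 1 there is a constant $K_0$ such that, whenever $0\le s\le T_n$ and $t\ge T_{n+N}$,*

$$
\max\Big\{\|\Phi(t,s)\|_\infty,\ \max_{0\le i\le N}e^{-g_i(t)}\Big\}\le K_0e^{-(g_0(T_n)-g_0(s))}.
$$

*Proof:* We have $\dot g_i=\mu\sum_ja_{ij}f(g_j-g_i)$ with $f(z)=[z]_+^2(1-e^{-z})$. The function $f$ is nonnegative and nondecreasing, and $f(z)\ge z^2/2$ for $z\ge1$. Thus every $g_i$ is nondecreasing.

The variables $y_i=e^{-g_i}$ satisfy $\dot y_i=D_iy$. With $G=\max_i|g_i(0)|$, (7) gives

$$
y_i(t)\ge e^{-G-g_0(t)}. \tag{8}
$$

So the stamps exist for all time. On each epoch, the other observer equations form a cascade of linear equations with locally bounded coefficients. Finally, $\phi_i$ cannot escape in finite time, because the feedback term in $v_i$ points toward $\psi_i$.

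Let $(j,i)$ be an edge as in Assumption 1 for $[T_l,T_{l+1}]$. On this interval $z(t)=g_j(T_l)-g_i(t)$ is nonincreasing, and $\dot z\le-\mu a_{ij}z^2/2$ while $z\ge1$. Integration gives

$$
z(T_{l+1})\le K_1:=\max\{1,2/(\mu a)\}.
$$

Consider the sets $\{i:g_i(T_{n+l})\ge g_0(T_n)-lK_1\}$ for $l=0,1,\dots$. They contain node $0$ and increase with $l$. By the last estimate and Assumption 1, they gain a node at each step until they contain all nodes. Hence $y_i(t)\le e^{NK_1-g_0(T_n)}$ for $t\ge T_{n+N}$.

Since $y_0>0$, (7) and (8) give

$$
y(t)\ge\Phi(t,s)y(s)\ge e^{-G-g_0(s)}\Phi(t,s)1_N.
$$

The claim follows with $K_0=e^{NK_1+G}$. $\square$

Both parts of Theorem 1 will be reduced to the following condition.

**Condition (S).** There is a positive nonincreasing sequence $\varepsilon_k$ with

$$
\tau_{k+5}^{L}\,e^{3\nu\tau_{k+5}}\varepsilon_k\to0\quad\text{for every }L>0. \tag{9}
$$

Moreover, for each large $k$ there are instants $\tau_k=s_{k,0}<s_{k,1}<s_{k,2}<s_{k,3}\le\tau_{k+1}-1-40/\kappa$ with

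$$
\|\Phi(s_{k,l+1},s_{k,l})\|_\infty\le\varepsilon_k\quad(l=0,1,2),\qquad e^{-g_i(s_{k,1})}\le\varepsilon_k\quad(0\le i\le N). \tag{10}
$$

From now on, $A\lesssim B$ means that $A\le K\tau_{k+1}^KB$ for all large $k$. By the choice of $\Theta_j$, the entries of $\theta_j$ and their reciprocals are $\lesssim1$ for $j\le k$. A bar denotes the difference from node $0$, as in $\bar\eta_i=\eta_i-\eta_0$, and $\bar\phi_i=\phi_i-\psi_0$. Put

$$
M_k=e^{\nu\tau_{k+1}},\qquad E(t)=\max_i\big(|\bar\phi_i|+|\dot{\bar\phi}_i|\big),\qquad F_k=\sup_{J_k}|(\theta_k-\theta_{k-1})^Tx|.
$$

The next lemma shows that the flywheels have settled on each data window, whatever the estimates are. It also shows that an update disturbs them through $F_k$, which can be small even when $\theta_k-\theta_{k-1}$ is large.

**Lemma 2.** *Under (S), $\sup_{W_k}E\lesssim(M_k\varepsilon_{k-1})^{1/2}$. Whenever $F_k\le1$, also $\sup_{J_k}E\lesssim(M_k\varepsilon_{k-1}+F_k)^{1/2}$.*

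*Proof:* Write $\varepsilon=\varepsilon_{k-1}$ and $s_l=s_{k-1,l}$. Estimates involving $\lesssim$ refer to $t<\tau_{k+1}$. By (10) and $\|\Phi\|_\infty\le1$,

$$
\|\Phi(t,s)\|_\infty\le\varepsilon\quad\text{if } s\le s_l\text{ and }t\ge s_{l+1},\qquad l=0,1,2. \tag{11}
$$

*Step 1: the first layer.* Let $h(t)=\|\Phi(t,0)\|_\infty$. Then $\|\bar S_i\|+\|\bar C_i\|\le Kh$. Since $h\le\varepsilon_{k-1}$ on $J_k$ and $\tau_k\ge2k$, (9) gives $\int_0^\infty(1+t)^qh(t)\,dt<\infty$.

Next, $\dot{\bar\eta}_i=S_0\bar\eta_i+D_i\bar\eta+\bar S_i\eta_i$. Without its last term, this system has transition matrix $\Phi(t,s)\otimes e^{S_0(t-s)}$. With $H(t)=\max_{0\le i\le N}\|\eta_i(t)\|$, we obtain

$$
\|\bar\eta_i(t)\|\le K(1+t)^qe^{\nu t}\Big[h(t)+\int_0^t\|\Phi(t,s)\|_\infty h(s)e^{-\nu s}H(s)\,ds\Big].
$$

Gronwall's inequality now shows that $(1+t)^{-q}e^{-\nu t}H(t)$ is bounded.

For $t\ge s_2$, (11) gives $\|\Phi(t,s)\|_\infty h(s)\le\varepsilon$ for every $s\le t$: use the first factor if $s\le s_1$, and the second otherwise. Therefore $\bar r_i:=C_i\eta_i-r=\bar C_i\eta_i+C_0\bar\eta_i$ satisfies

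$$
|\bar r_i|\lesssim M_k\ \text{ for }t\ge0,\qquad |\bar r_i|\lesssim M_k\varepsilon\ \text{ for }t\ge s_2. \tag{12}
$$

*Step 2: the second layer.* Since $\alpha_0>0$, (2) and (4) give $|r|,|\psi_0|\lesssim M_k$. By (7), $|\alpha_i|,|\beta_i|\lesssim1$ and $\alpha_i\ge-Kh$. Set $w_i=\bar\alpha_i\psi_0+\bar\beta_ir+\beta_i\bar r_i$. Then $|w_i|\lesssim M_k$, and

$$
p_i-\dot\psi_0=-\alpha_i\bar\psi_i-w_i,\qquad
\dot{\bar\psi}_i=-\alpha_i\bar\psi_i+D_i\bar\psi-w_i. \tag{13}
$$

By comparison of positive linear systems, the transition matrix of the second equation lies between $0$ and $\exp(K\int_0^\infty h)\,\Phi(t,s)$.

Let $\alpha^\sharp,\beta^\sharp$ be the jumps of $\alpha_0,\beta_0$ at $\tau_k$. For $t\in J_k$,

$$
\bar\alpha(t)=\Phi(t,\tau_{k-1})\bar\alpha(\tau_{k-1})-\alpha^\sharp\,\Phi(t,\tau_k)1_N,
$$

and the same formula holds for $\bar\beta$ with $\beta^\sharp$. For $t\in J_{k-1}$ the last term is absent. The first term is $\lesssim\varepsilon$ when $t\ge s_1$. The two jumps multiply the same vector, so they enter $w_i$ only through the combination

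$$
\alpha^\sharp\psi_0+\beta^\sharp r=-\frac{\theta_{k-1}^Tx+r}{\hat c_{k-1}}=\frac{(\theta_k-\theta_{k-1})^Tx}{\hat c_{k-1}}\qquad\text{on }J_k.
$$

Define $B(t)=M_k\varepsilon$ for $t<\tau_k$, and $B(t)=M_k\varepsilon+F_k$ on $J_k$. Together with (12), these formulas give $|w_i(t)|\lesssim B(t)$ for $t\ge s_2$.

Apply variation of constants to (13), split the integral at $s_2$, and use (11). With (10), this yields

$$
|\bar\psi_i(t)|+|p_i(t)-\dot\psi_0(t)|+e^{-g_i(t)}\lesssim B(t)\qquad(t\ge s_3). \tag{14}
$$

*Step 3: local tracking.* Fix $t\in W_k\cup J_k$, so that $t-40/\kappa\ge s_3$. Let $b$ be the supremum of the left side of (14) over $[t-40/\kappa,t]$. Since $B$ is nondecreasing, $b\lesssim B(t)$.

Put $z=|\bar\phi_i|$, and suppose that $z\ge b^*:=\max\{2,16/\kappa\}\,b$ at some point of this interval. There $\zeta_i=\bar\phi_i-\bar\psi_i$ has the sign of $\bar\phi_i$, with $|\zeta_i|\ge z/2$ and $|\zeta_i|+e^{-g_i}\le2z$. Using $\dot\phi_i=v_i$ and $z\le z^3+\sqrt z$, we find

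$$
\dot z\le b-\frac\kappa8\big(z^3+\sqrt z\big)\le-\frac\kappa{16}\big(z^3+\sqrt z\big).
$$

Since $\int_0^\infty(z^3+\sqrt z)^{-1}dz<5/2$, it follows that $z(t)\le b^*$. Then $|\zeta_i(t)|\le Kb$, and (6) gives $E(t)\le K\max_i(\sqrt b+b+b^3)$, where $b$ is taken for each $i$. In both cases of the lemma, $B(t)\le2$ for large $k$. Hence $E(t)\lesssim B(t)^{1/2}$. $\square$

Write $\|f\|_k$ for the norm in $L^2(W_k)$. The next lemma extends a bound on a data window to the following epoch.

**Lemma 3.** *Uniformly in $v\in\mathbb R^2$ and $t\in J_k$,*

$$
|v^Tx(t)|\lesssim e^{\nu(t-\tau_k)}\Big(\|v^Tx\|_k+\|v\|\,\|(\theta_k-\theta_{k-1})^Tx\|_k\Big).
$$

*Proof:* Let $f$ solve a monic homogeneous linear differential equation of order $q+1$ with constant coefficients. If its characteristic roots have modulus at most $R$, where $R\ge1$, then

$$
|f^{(j)}(\tau_k)|\le K_qR^{j+1/2}\|f\|_k,\qquad 0\le j\le q, \tag{15}
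$$

with $K_q$ depending only on $q$. For $R=1$, this holds because $\|f\|_k$ is a continuous positive function on the compact set of admissible coefficients and unit initial vectors. The general case follows by applying this to $s\mapsto f(\tau_k+s/R)$.

Let $\chi$ agree with $\psi_0$ on $J_{k-1}$ and continue to solve $\hat c_{k-1}\dot\chi+\hat d_{k-1}\chi=-r$ afterward. Put $X=\mathrm{col}(\dot\chi,\chi)$, $f=v^TX$ and $\gamma=\hat d_{k-1}/\hat c_{k-1}$, so that $0<\gamma\lesssim1$.

The function $\dot f+\gamma f$ is annihilated by $\pi(d/dt)$. By (15), its derivatives of order below $q$ at $\tau_k$, and also $f(\tau_k)$, are $\lesssim\|v^Tx\|_k$ in modulus. Hence $|\dot f+\gamma f|\lesssim e^{\nu(t-\tau_k)}\|v^Tx\|_k$ on $J_k$. Since $\gamma>0$, integration gives

$$
|v^TX(t)|\lesssim e^{\nu(t-\tau_k)}\|v^Tx\|_k. \tag{16}
$$

On $J_k$, the difference $z=\psi_0-\chi$ satisfies

$$
\hat c_k\dot z+\hat d_kz=(\theta_{k-1}-\theta_k)^TX,\qquad z(\tau_k)=0.
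$$

Applying (16) to the right side gives $|z|+|\dot z|\lesssim e^{\nu(t-\tau_k)}\|(\theta_k-\theta_{k-1})^Tx\|_k$. The claim follows from $x=X+\mathrm{col}(\dot z,z)$. $\square$

**Lemma 4.** *Under (S), $\sup_{J_k}\mathcal E\lesssim(M_k^3\varepsilon_{k-4})^{1/4}$.*

*Proof:* Let $u_j=\theta_j-\theta^*$ and $\delta=(M_k\varepsilon_{k-4})^{1/2}$. Note that $\|u_j\|\lesssim1$ for $j\le k$.

For large $j$ we have $\theta^*\in\Theta_j$. Since $P_{FESMS}+\theta_j^Tx=\Delta+u_j^Tx$, comparison with $\theta^*$ in (5) gives

$$
\|u_j^Tx\|_{L^2(W_{j-1}\cup W_j)}\le2\|\Delta\|_{L^2(W_{j-1}\cup W_j)}+e^{-g_0(\tau_j)}.
$$

Here $|\Delta|\le(c+d)E$ by (3), and $e^{-g_0(\tau_j)}\le\varepsilon_{j-1}$ by (10). The first part of Lemma 2, applied on $W_{k-3},\dots,W_k$, yields

$$
\|u_j^Tx\|_{j-1}+\|u_j^Tx\|_j\lesssim\delta,\qquad j=k-2,\ k-1,\ k. \tag{17}
$$

Fix $j\in\{k-1,k\}$ and put $\Lambda=\det[u_{j-1},u_j]$. Direct expansion gives the identity

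$$
(u_{j-1}^Tx)\,u_j-(u_j^Tx)\,u_{j-1}=\Lambda\,\mathrm{col}(-\psi_0,\dot\psi_0). \tag{18}
$$

On the shared window $W_{j-1}$, (17) bounds both terms on the left. So $|\Lambda|\,\|x\|_{j-1}\lesssim\delta$.

Lemma 3 on $J_{j-1}\supset W_j$, applied to the two coordinate vectors, gives $\|x\|_j\lesssim e^{\nu\tau_j}\|x\|_{j-1}$. Using (18) again, now on $W_j$, we obtain

$$
\|u_j\|\,\|u_{j-1}^Tx\|_j\le\|u_{j-1}\|\,\|u_j^Tx\|_j+|\Lambda|\,\|x\|_j\lesssim e^{\nu\tau_j}\delta.
$$

Since $\theta_j-\theta_{j-1}=u_j-u_{j-1}$, this estimate and (17) bound both terms in Lemma 3 for $v=u_j$. Therefore

$$
\sup_{J_j}|u_j^Tx|\lesssim e^{\nu\tau_{j+1}}\delta,\qquad j=k-1,\ k. \tag{19}
$$

From (17), and (19) with $j=k-1$, we get $\|(\theta_k-\theta_{k-1})^Tx\|_k\lesssim e^{\nu\tau_k}\delta$. Lemma 3 with $v=\theta_k-\theta_{k-1}$ then gives

$$
F_k\lesssim M_k\delta=(M_k^3\varepsilon_{k-4})^{1/2}.
$$

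By (9), both $F_k$ and $M_k\delta$ are at most $1$ for large $k$. The second part of Lemma 2 now gives $\sup_{J_k}E\lesssim(M_k\delta)^{1/2}$.

Finally, $P_{FESMS}-r=\Delta+u_k^Tx$ on $J_k$. Hence $\mathcal E\le(c+d+2)E+|u_k^Tx|$, and (19) completes the proof. If $\theta_k\equiv\theta^*$ is used instead of (5), then $u_k=0$ and $F_k=0$, and the claim follows directly from Lemma 2. $\square$

*Proof of Theorem 1:* Existence is part of Lemma 1. It remains to verify (S) and apply Lemma 4.

(i) Take $s_{k,l}=(1+l/4)\tau_k$. For $l\le2$, let $n$ be the largest index with $T_{n+N}\le s_{k,l+1}$. Since $T_{n+N+1}/T_n\to1$, we have $T_n-s_{k,l}=\tau_k/4-o(\tau_k)$. By Lemma 1, (10) holds for large $k$ with

$$
\varepsilon_k=e^{-\rho\tau_k/5}=e^{-\rho\tau_{k+5}/160}.
$$

Also $\tau_{k+1}-s_{k,3}\to\infty$, and (9) holds because $\rho>480\nu$. For $t\in J_k$, Lemma 4 gives

$$
\mathcal E(t)\le K\tau_{k+1}^K\,e^{-(\rho/640-3\nu/4)\tau_{k+1}}=O(e^{-\lambda t}).
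$$

(ii) For large $s$, let $n$ be the first index with $T_n\ge s+1$. Then $T_{n-1}<\Gamma(s)$, and so $T_{n+N}\le\Gamma^{\circ(N+2)}(s)$.

Take $s_{k,l}=\Gamma^{\circ l(N+2)}(\tau_k)$. Then $\tau_{k+1}-s_{k,3}\ge k+2-3(N+2)\to\infty$. For $s=s_{k,l}$, the index $n$ just defined satisfies $g_0(T_n)-g_0(s)\ge\rho_k$. So Lemma 1 gives (10) with

$$
\varepsilon_k=K_0e^{-\rho_k}=K_0e^{-\tau_{k+5}^2}\,\ell(\tau_{k+5})^4.
$$

This sequence is nonincreasing and satisfies (9) for every $\nu$. For $t\in J_k$, Lemma 4 gives

$$
\mathcal E(t)\le K\tau_{k+1}^K\,e^{(3\nu\tau_{k+1}-\tau_{k+1}^2)/4}\,\ell(\tau_{k+1})=O(\ell(t)).\qquad\square
$$

The local parameters can be removed by the dimension argument familiar from the orthogonalized projection algorithm (Goodwin and Sin, 1984). Let flywheel $i$ use an arbitrary positive pair $(\tilde c_i,\tilde d_i)$ in place of $(c_i,d_i)$ in (6). Once per unit of time, it forms the set $U_i$ of pairs $(c',d')$ such that

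$$
c'\big(\phi_i(s)-\phi_i(0)\big)+d'\int_0^s\phi_i=-\int_0^sP_{i,out}\quad\text{for all past }s. \tag{20}
$$

It keeps its pair if that pair lies in $U_i$. Otherwise it selects any positive pair in $U_i$.

**Corollary 1.** *Theorem 1 remains true with this modification. Thus, when $P_{FESMS}$ is measured, no node needs to know any $c_i$ or $d_i$.*

*Proof:* The successive sets $U_i$ are nested affine subspaces of $\mathbb R^2$ containing $(c_i,d_i)$. Each replacement requires a drop in dimension, so there are at most two. There is no finite escape, since $\tilde c_i>0$ keeps the cubic term dissipative.

The final pair satisfies (20) for all $s$. Differentiating gives $\tilde c_i\dot\phi_i+\tilde d_i\phi_i=-P_{i,out}$, and hence $\dot\phi_i=v_i$ after the last replacement. The convergence proof uses this equation only in Step 3 of Lemma 2, and only for large times. $\square$

**Remark 3.** The estimates $\theta_k$ need not converge. For example, if $r\equiv0$ and $\psi_0(0)=0$, then $x\equiv0$ and (5) admits every rational point of $\Theta_k$. The overlap of consecutive data sets, used in (18), takes the place of an excitation condition.

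**Remark 4.** The results are asymptotic and assume exact measurements. The constant $640$ has not been optimized. For the networks of Liu et al. (2020), the proof of Lemma 1 shows that $g_i-\rho t$ is bounded under tuning (i), so the weights $m_{ij}$ are bounded. With growing outages, or under tuning (ii), they may be unbounded. The slope of the tracking feedback at $\zeta_i=0$ also grows with time, although its magnitude never exceeds $\kappa(|\zeta_i|^3+|\zeta_i|^{1/2})$.

## 5. Numerical example

The following figures are computed in closed form; no simulation is reported. The four flywheels of Liu et al. (2020) have these parameters.

| Flywheel | 1 | 2 | 3 | 4 | Total |
|---|---|---|---|---|---|
| $c_i$ (kJ) | 400 | 288 | 405 | 936 | 2029 |
| $d_i$ (W) | 1000 | 608 | 850.5 | 1296 | 3754.5 |

Let $r=20\sin(0.1t)$ kW, and suppose that flywheel 4 has been withdrawn without notice to the command generator. Connect the others by the chain $0\to1\to2\to3$. Starting at each $T_n$, let its three edges be active in turn for one second each.

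For $T_n=3n$, the law of Liu et al. (2020) still balances the SOE. Because it uses the old totals, (3) shows that its power error approaches a sinusoid of amplitude

$$
20\left|\frac{1296+93600\,\mathrm i}{3754.5+202900\,\mathrm i}\right|\approx9.2\ \text{kW}.
$$

With the total power measured, Theorem 1(i) gives exponential convergence of all errors to zero for any $\mu,\kappa,\rho>0$. The same design works for $T_n=(n+1)^2$. For $T_n=4^{2^n}$, Theorem 1(ii) applies with $\Gamma(t)=t^2+t+1$ and any decay function $\ell$.

## 6. Conclusion

In the noise-free, unconstrained FESMS model, a measurement of the total power can replace all prior knowledge of the flywheel capacities and losses. Given a growth bound on the intervals of joint connectivity, both control objectives are then achieved with any prescribed asymptotic decay, for every linear reference model of known order. Propositions 1 and 2 identify classes of laws for which the measurement and a restriction on the outages are indispensable. Measurement noise and limits on SOE and power remain to be treated.
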